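\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in,a4paper]{geometry}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\wid}{\operatorname{wid}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\begin{document}

\title{The limits of specification testing with two replicates and signal-dependent measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification tests for regression with a mismeasured regressor can reach the parametric rate from two replicates when the error is independent of the regressor. We ask whether this rate survives when the replicates are only conditionally unbiased, so that the error distribution may depend on the regressor. At normal errors it does not. For every meromorphic regression function other than a rational function of degree at most two, the semiparametric information is zero in every direction. With a binary response and a bounded regressor, no valid test detects alternatives at distance $n^{-\kappa}$, for any $\kappa>0$. For logistic regression we determine the minimax rate of both testing and estimation. It is $\exp\{-\Theta(\sqrt{\log n})\}$, over a class in which the coefficients are identified and a third replicate gives $\sqrt n$-consistency. The obstruction comes from complex points at which the regression function takes the same value.
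\end{abstract}

\section{Introduction}

Tests of a parametric regression with a mismeasured regressor have been developed by Hall and Ma (2007), Otsu and Taylor (2021), and Song and Yuan (2025). The last of these papers proposes an integrated conditional moment test with power against alternatives at distance $n^{-1/2}$. It covers normal errors, and it allows the error distribution to be estimated from two replicates. Estimation has a parallel literature; see Hausman et al.\ (1991), Schennach (2004), and Butucea and Taupin (2008). The logistic model, in particular, has $\sqrt n$-consistent estimators under normal errors (Stefanski and Carroll, 1987) and under errors of unknown distribution with two replicates (Huang and Wang, 2001).

These methods take the error to be classical, that is, independent of the true regressor. In applications its spread and shape often vary with the quantity being measured. The standard framework for such errors is that of Hu and Schennach (2008), which uses a response and two conditionally independent measurements. They propose a sieve estimator of the regression parameters and derive its $\sqrt n$-normality under high-level conditions that include positive information. To our knowledge, it has not been determined whether the information is positive in the usual nonlinear models, or what rate is possible if it is not. The issue is whether the parametric rate comes from having replicates or from assuming independence.

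We settle this at the benchmark of normal errors, with three results.
\begin{enumerate}
\item For normal, Poisson and binary responses, the information is zero at every meromorphic regression function that is not rational of degree at most two (Theorem \ref{t:info}). The exception cannot be removed.
\item For binary responses and bounded regressors, every polynomial rate is lost at these functions (Theorem \ref{t:general}). This holds even if the error density is known to lie in an arbitrarily small analytic neighborhood of the normal density.
\item For the logistic model, the minimax rates of testing and estimation lie between $\ee^{-C\sqrt{\log n}}$ and $\ee^{-c\sqrt{\log n}}$ (Corollary \ref{c:rate}). The lower bound holds at a normal regressor with normal errors. Over the same class, three replicates give the rate $n^{-1/2}$ for estimation (Theorem \ref{t:three}).
\end{enumerate}
Since our model is contained in that of Hu and Schennach, the lower bounds apply to theirs as well.

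The closest zero-information result is that of Chamberlain (2010) for binary panel data, where the logit is the one link with positive information. Here the logit fails too. Our first step, describing the functions orthogonal to all nuisance scores, follows Bonhomme (2012), Escanciano (2022), and Arga\~naraz and Escanciano (2026). The last paper lists the Hu--Schennach model among those not yet worked out. That normal errors make expectations entire functions was exploited by Stefanski (1989). Moment matching is a standard route to lower bounds (Cai and Low, 2011), and our use of an imaginary period is related to the indeterminacy of the lognormal moment problem (Heyde, 1963). The new ingredients are the three-point argument of Section \ref{s:idea} and the two constructions that turn it into indistinguishable distributions.

Section \ref{s:frame} sets out the problem. Section \ref{s:asy} treats general regression functions, Section \ref{s:logit} the logistic model, and Section \ref{s:three} a third replicate. Section \ref{s:concl} concludes. Proofs are in the appendix.

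\section{The testing framework}\label{s:frame}

\subsection{The testing problem}

We observe $n$ independent copies of $(Y,W_1,W_2)$. Given a latent scalar $X$, these three variables are independent, $W_1$ and $W_2$ have the same distribution, and
\begin{equation}\label{e:model}
\E[Y\mid X]=m(X),\qquad \E[W_j\mid X]=X .
\end{equation}
A \emph{structure} $P$ is a joint law of $(X,Y,W_1,W_2)$ with these properties, and $P^o$ is the law of the observables. The distribution of $X$ and the conditional distribution of $W_j-X$ are unknown. We say that $P$ has \emph{classical normal errors} if $W_j-X$ is $N(0,\sigma^2)$ given $X$, with $\sigma>0$, and we write $\varphi$ for the $N(0,\sigma^2)$ density. The null hypothesis is
\[
H_0:\ m(X)=g(X;\theta)\ \text{ a.s.\ for some }\theta .
\]
Section \ref{s:asy} gives lower bounds for the simple null $m=g$. They apply to any composite null that contains $g$.

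Call $g$ \emph{exceptional} if $g=p/q$ for polynomials $p,q$ of degree at most two. For $q(x)=q_0+q_1x+q_2x^2$, put $q^\circ=q_0+q_1W_1+q_2W_1W_2$, and define $p^\circ$ likewise. Whatever the error distribution,
\begin{equation}\label{e:exc}
\E[Yq^\circ-p^\circ]=\E\big[q(X)\{m(X)-g(X)\}\big].
\end{equation}
Under the usual moment conditions, the $t$-test based on \eqref{e:exc} is valid for $m=g$. It has nontrivial power against $m=g+n^{-1/2}\Delta$ whenever $\E[q(X)\Delta(X)]\ne0$.

\subsection{A complex-variable approach}\label{s:idea}

The following sketch explains why the degree two matters. Take a moment function that is symmetric in $(W_1,W_2)$. Let $F(\mu,x,x')$ be its mean when the response has mean $\mu$ and the measurements are normal with means $x$ and $x'$. If the moment is centered and insensitive to the two unknown distributions, then
\[
F(g(x),x,x')=\lambda(x)(x'-x)
\]
for some function $\lambda$. Its power to detect a change in $g$ is governed by $\lambda$.

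With normal errors this identity extends to complex $x$ and $x'$. If $g(z_1)=g(z_2)$ with $z_1\neq z_2$, symmetry gives $\lambda(z_1)+\lambda(z_2)=0$. Three points with the same value of $g$ give three such equations, and these force $\lambda=0$. What counts is therefore the number of preimages of $g$ in the complex plane, even when $g$ is strictly increasing on the real line.

\section{Asymptotic theory}\label{s:asy}

\subsection{The information bound}

\begin{assumption}\label{a:base}\leavevmode
\begin{enumerate}
\item The errors are classical normal, and $X$ has a density $f$ that is bounded away from zero on a nondegenerate compact interval $I$.
\item The function $g$ is meromorphic on $\C$ and is not exceptional.
\item Given $X$, the response has density $p(y\mid g(X))$, where $p(\cdot\mid\mu)$ is Bernoulli, Poisson, or normal with known variance, with mean $\mu$. The value $g(x)$ is interior to the range of $\mu$ for all $x\in I$ and for almost all values of $X$.
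\end{enumerate}
\end{assumption}

Assumption \ref{a:base}(ii) covers the logit, probit, complementary log-log and exponential models with nonzero slope, and all polynomials of degree at least three. The whole assumption holds in the trigonometric simulation design of Song and Yuan (2025) with normal errors.

We use two kinds of nuisance submodel, with $a$ smooth and supported in $I$. The first replaces $f$ by $f(1+ta)$, where $\E a(X)=0$. The second replaces the density of $W_j$ given $X=x$ by $\varphi(w-x)+t\,a(x)b''(w)$, where $b\in C_c^\infty(\R)$. Both satisfy \eqref{e:model} for small $t$. Let $\mathcal T\subset L^2(P^o)$ be the closed span of their scores. The score for the direction $m=g+t\Delta$ is
\[
\dot\ell_\Delta=\E\big[\Delta(X)\,\partial_\mu\log p(Y\mid g(X))\ \big|\ Y,W_1,W_2\big],
\]
where the variable inside the expectation is assumed square integrable.

\begin{theorem}\label{t:info}
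Under Assumption \ref{a:base}, $\dot\ell_\Delta\in\mathcal T$ for every $\Delta$.
\end{theorem}

Taking $\Delta$ to be a derivative of $g(\cdot;\theta)$ shows that the efficient information matrix for $\theta$ is zero. Hence no regular $\sqrt n$-consistent estimator exists (Chamberlain, 1986). Allowing the two measurements to have different distributions only enlarges $\mathcal T$.

\subsection{Asymptotic power}

Zero information is compatible with rates close to $n^{-1/2}$. The next result excludes all polynomial rates.

\begin{assumption}\label{a:bin}
The response is binary and $X\in I$ a.s.
\end{assumption}

For measurable $m:I\to[0,1]$, let $P_m$ be the structure with regressor density $f$, classical normal errors and regression function $m$. Fix $r\ge2$ with $I\subset[-r,r]$. Let $\mathcal N_r$ be the set of structures with a binary response and regression function exactly $g$, in which $X$ and $W_j\mid X=x$ have densities
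\[
f(x)\{1+\rho(x)\}\qquad\text{and}\qquad k(w\mid x)=\varphi(w-x)\{1+h(x,w-x)\}.
\]
Here $\rho$ and $h$ are entire, and $|\rho(x)|,|h(x,v)|\le1/r$ for complex $|x|\le r$ and $|\operatorname{Im}v|\le r$. We also require $\nu\mapsto\int k(\cdot\mid x)\nu(dx)$ to be injective on finite signed measures on $I$. For large $r$, this is a very small and very smooth neighborhood of $P_g$.

\begin{theorem}\label{t:general}
Let Assumptions \ref{a:base} and \ref{a:bin} hold. For each $r$ there is a constant $C$ with the following property. For all large $n$ and every $m$ with
\[
\sup_I|m-g|\le n^{-C/\log\log n},
\]
there is $Q\in\mathcal N_r$ such that $\|Q^o-P_m^o\|_{TV}\le n^{-2}$.
\end{theorem}

The laws of the two samples then differ by at most $1/n$ in total variation. This gives the following conclusion.

\begin{corollary}\label{c:power}
Let Assumptions \ref{a:base} and \ref{a:bin} hold, let $\kappa>0$, and let $\Delta$ be bounded. If tests $\phi_n$ satisfy $\limsup_n\sup_{Q\in\mathcal N_r}\E_Q\phi_n\le\alpha$, then
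\[
\limsup_{n\to\infty}\E_{P_{g+n^{-\kappa}\Delta}}\phi_n\le\alpha .
\]
\end{corollary}

In particular, a test that is consistent against one such sequence under classical errors has size tending to one over $\mathcal N_r$. Together with \eqref{e:exc}, this is a dichotomy for meromorphic $g$: either some direction is detectable at rate $n^{-1/2}$, or no direction is detectable at any polynomial rate. If $g(\cdot;\theta)$ is Lipschitz in $\theta$, taking $m=g(\cdot;\theta')$ shows that $\theta$ has no estimator with a locally uniform polynomial rate.

\section{Case of the logistic model}\label{s:logit}

One might suspect that these bounds only reflect the ill-posedness of the measurement operators allowed. We now bound that ill-posedness uniformly and find the minimax rate. Let $\Lambda(x)=1/(1+\ee^{-x})$, and for a complex-valued function $u$ on $\R$ put $\|u\|_L=|u(0)|+\operatorname{Lip}(u)$. For $B\ge1$, let $\mathcal M(B)$ be the class of structures that satisfy the next assumption.

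\begin{assumption}\label{a:class}\leavevmode
\begin{enumerate}
\item The response is binary and $m=\Lambda\circ\eta$. The index $\eta$ is real on $\R$ and holomorphic on $|\operatorname{Im}z|<1$, with $|\eta(0)|\le B$ and $|\eta'|\le B$ on that strip.
\item $\operatorname{Var}(X)\ge1/B$ and $\E\ee^{|W_1|/B}\le B$.
\item There are functions $u_t(w)$, measurable in $(t,w)$, such that for every $t\in\R$,
\[
\E[u_t(W_1)\mid X]=\ee^{\ii tX},\qquad \|u_t\|_L\le B\ee^{Bt^2}.
\]
\end{enumerate}
\end{assumption}

Assumption \ref{a:class}(i) admits only very smooth alternatives. Assumption \ref{a:class}(iii) says that the error can be removed at no more than the cost of a normal deconvolution. For classical errors with characteristic function $\phi$, one takes $u_t(w)=\ee^{\ii tw}/\phi(t)$. The functions $u_t$ are not known to the researcher.

Let $\theta(P)$ be the minimizer in
\[
\delta(P)^2=\min_{\theta\in\R^2}\E_P\{\eta(X)-\theta_1-\theta_2X\}^2 .
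\]
The linear logistic model is correctly specified exactly when $\delta(P)=0$. We denote this subclass by $\mathcal M_0(B)$.

\begin{theorem}\label{t:lower}
Let $P_0$ have a nondegenerate normal regressor, classical normal errors, and a linear logistic regression with nonzero slope. There are constants $B_0$ and $C$, depending only on $P_0$, such that $P_0\in\mathcal M_0(B_0)$ and the following holds. For all large $n$ there are $P_n'\in\mathcal M(B_0)$ and $P_n''\in\mathcal M_0(B_0)$, with observed laws within $Cn^{-2}$ of $P_0^o$ in total variation, such that
\[
\delta(P_n')\ge\ee^{-C\sqrt{\log n}},\qquad |\theta_2(P_n'')-\theta_2(P_0)|\ge\ee^{-C\sqrt{\log n}} .
\]
\end{theorem}

The error densities in this construction are real-analytic. They converge to the normal density in total variation, uniformly in $x$.

For the upper bound, define for $k$ replicates
\[
d_k(P,Q)=\max_{a\in\{0,1\}}\ \sup_{\|v_1\|_L,\dots,\|v_k\|_L\le1}\Big|(\E_P-\E_Q)\Big[Y^a\prod_{j=1}^kv_j(W_j)\Big]\Big| ,
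\]
where $Y^0=1$. This distance depends only on the observed laws.

\begin{theorem}\label{t:upper}
There are $c,C>0$, depending only on $B$, such that for all $P,Q\in\mathcal M(B)$ and $0<\varepsilon<1$ with $d_2(P,Q)\le\varepsilon$,
\[
|\theta(P)-\theta(Q)|+|\delta(P)^2-\delta(Q)^2|\le C\ee^{-c\sqrt{\log(1/\varepsilon)}} .
\]
\end{theorem}

In particular, $\theta(P)$ and $\delta(P)$ are identified. Let $\mathbb P_n$ be the empirical law, and let $\hat P_k\in\mathcal M(B)$ minimize $d_k(\mathbb P_n,\cdot)$ to within $1/n$. The estimator $\theta(\hat P_2)$ and the test that rejects for large $\delta(\hat P_2)$ give part (i) of the main result.

\begin{corollary}\label{c:rate}
For every sufficiently large $B$ there are $0<c<C<\infty$ such that the following hold.
\begin{enumerate}
\item Some test has size tending to zero over $\mathcal M_0(B)$ and power tending to one uniformly over $\{P\in\mathcal M(B):\delta(P)\ge\ee^{-c\sqrt{\log n}}\}$. Some estimator satisfies
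\[
\sup_{P\in\mathcal M(B)}P\big(|\hat\theta-\theta(P)|>\ee^{-c\sqrt{\log n}}\big)\to0 .
\]
\item Every test of asymptotic level $\alpha$ over $\mathcal M_0(B)$ has minimal power at most $\alpha+o(1)$ over $\{P\in\mathcal M(B):\delta(P)\ge\ee^{-C\sqrt{\log n}}\}$. Every estimator satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\mathcal M_0(B)}P\big(|\hat\theta-\theta(P)|>\ee^{-C\sqrt{\log n}}\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{corollary}

\section{A third replicate}\label{s:three}

Suppose that a third conditionally independent replicate $W_3$ is also observed.

\begin{theorem}\label{t:three}
There is a constant $C$, depending only on $B$, such that $|\theta(P)-\theta(Q)|\le C\,d_3(P,Q)$ for all $P,Q\in\mathcal M_0(B)$. Consequently, some estimator satisfies
\[
\sup_{P\in\mathcal M_0(B)}\E_P|\hat\theta-\theta(P)|=O(n^{-1/2}).
\]
\end{theorem}

Three observations per unit are known to identify finite mixtures with linearly independent components (Vandermeulen and Scott, 2019), and our proof uses a differentiation argument in the spirit of Kotlarski (1967). The role of Theorem \ref{t:three} is to locate the cause of the slow rate. The class of structures is the same as in Corollary \ref{c:rate}, and only the number of replicates has changed.

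\section{Conclusion}\label{s:concl}

With two replicates and normal errors, the parametric rate for standard nonlinear regressions rests on the independence of the error and the regressor. Without it, only rational functions of degree at most two retain information among meromorphic regression functions, and the logistic coefficients cannot be estimated at any polynomial rate. A study that expects signal-dependent errors therefore has a strong reason to collect a third measurement.

Several questions remain. We have not matched the constants in Corollary \ref{c:rate}, and we do not claim that the rate in Theorem \ref{t:general} is sharp. For normal and Poisson responses we prove zero information but give no rate. The minimum distance procedures establish attainability and are not designed for computation.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
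Arga\~naraz, F. and Escanciano, J. C. (2026). Debiased machine learning for unobserved heterogeneity: High-dimensional panels and measurement error models. arXiv:2507.13788.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Butucea, C. and Taupin, M.-L. (2008). New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

Escanciano, J. C. (2022). Semiparametric identification and Fisher information. \emph{Econometric Theory} 38; arXiv:1609.06421.

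Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. \emph{Ann. Statist.} 35, 2620--2638.

Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics} 50, 273--295.

Heyde, C. C. (1963). On a property of the lognormal distribution. \emph{J. R. Stat. Soc. B} 25, 392--393.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. \emph{J. Amer. Statist. Assoc.} 96, 1469--1482.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.

Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. \emph{Econometric Theory} 37, 747--768.

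Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. \emph{Econometrica} 72, 33--75.

Song, X. and Yuan, J. (2025). Specification tests for regression models with measurement errors. arXiv:2511.04127.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. \emph{Biometrika} 74, 703--716.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
\endgroup

\appendix

\section{Definitions and standard facts}\label{s:def}

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $J$ or $N$. We write $K_Pu(x)=\E_P[u(W_1)\mid X=x]$.

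\paragraph{Complex analysis.} We use the following classical facts; see Ransford (1995) for background on the first three. Throughout, $E\subset\C$ is compact.
\begin{enumerate}[label=(F\arabic*)]
\item (Bernstein--Walsh and Nikolskii.) A polynomial $p$ of degree at most $J\ge1$ satisfies $\sup_E|p|\le\ee^{CJ}\|p\|_{L^2(I)}$, with $C=C(E,I)$.
\item (Bernstein.) A function holomorphic near $I$ is within $C\ee^{-cJ}$ of a polynomial of degree $J$, uniformly on $I$.
\item (Two-constants theorem.) Let a domain $\Omega$ contain $E$ and a nondegenerate segment $I'$. There are a compact $E'\subset\Omega$ and $\beta\in(0,1)$ such that $\sup_E|G|\le(\sup_{I'}|G|)^\beta(\sup_{E'}|G|)^{1-\beta}$ for all $G$ holomorphic on $\Omega$.
\item (Lavrentiev.) If $E$ has empty interior and connected complement, the polynomials are dense in $C(E)$.
\end{enumerate}

Let $G_J$ be holomorphic on a product of planar domains, with $J$ ranging over an infinite set of positive integers. Call the sequence \emph{tame} if $\sup|G_J|^{1/J}$ is bounded on each compact set. Call it \emph{negligible} on a set if $\sup|G_J|^{1/J}\to0$ there. Applying (F3) in each variable gives the following \emph{propagation principle}: a tame sequence that is negligible on a product of segments is negligible on every compact set. Derivatives of tame sequences are tame. Hence the supremum in the hypothesis may be replaced by an $L^2$ norm. A constant sequence is negligible only if it is zero.

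\paragraph{Difference operators.} A trigonometric polynomial is a finite sum $\gamma(x)=\sum_jc_j\ee^{\ii\zeta_jx}$ with distinct real $\zeta_j$. Put $|\gamma|_1=\sum_j|c_j|$ and $\wid(\gamma)=\max_j|\zeta_j|$. Let $\sT h(x)=h(x+2\pi\ii)$. Then
\begin{equation}\label{e:shift}
|\sT^k\gamma|_1\le\ee^{2\pi|k|\wid(\gamma)}|\gamma|_1 .
\end{equation}
A \emph{difference operator} is a finite sum $A=\sum_ka_k\sT^k$ whose coefficients are trigonometric polynomials. Its order is the largest $|k|$ that occurs. We put $|A|_1=\sum_k|a_k|_1$ and $\wid(A)=\max_k\wid(a_k)$. Writing $x$ for the identity function, let
\[
\sD(A)=Ax-x\,A1=\sum_k2\pi\ii k\,a_k .
\]
Difference operators act on the space $\mathcal E$ of entire functions with polynomial growth on each horizontal strip.

Put $\bar h(z)=\overline{h(\bar z)}$ and $\bar A=\sum_k\bar a_k\sT^{-k}$, so that $\overline{Ah}=\bar A\bar h$. We call $A$ \emph{real} if $A=\bar A$. For a normal density $f$, define the bilinear forms
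\[
\langle h_1,h_2\rangle_a=\int_\R f(x)\Lambda(x)^ah_1(x)h_2(x)\,dx,\qquad a=0,1 .
\]
We call $A$ \emph{skew} if $\langle Ah_1,h_2\rangle_a+\langle h_1,Ah_2\rangle_a=0$ for both values of $a$ and all $h_1,h_2\in\mathcal E$.

\section{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{t:info}]
Let $\psi\in L^2(P^o)$ be orthogonal to $\mathcal T$. We must show that $\E[\psi\dot\ell_\Delta]=0$. All scores are symmetric in $(W_1,W_2)$, so we may take $\psi$ symmetric. Define
\[
F(\mu,x,x')=\int\psi(y,w_1,w_2)\,p(y\mid\mu)\varphi(w_1-x)\varphi(w_2-x')\,d(y,w_1,w_2).
\]
Let $p_*$ be the density of the observables given $X=x_0$, for a fixed $x_0\in I$, and put $s=|y|+|w_1|+|w_2|$. The density of $P^o$ is at least $c\,p_*\ee^{-Cs}$. For $(\mu,x,x')$ in a compact subset of $\C^3$, the factor multiplying $\psi$ has modulus at most $Cp_*\ee^{Cs}$. Under $p_*$, the variable $s$ has all exponential moments. By the Cauchy--Schwarz inequality the integrand is therefore dominated, and $F$ is entire.

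Orthogonality to the first kind of score makes $F(g(x),x,x)$ constant on $I$. Subtracting a constant from $\psi$, we may assume that it is zero.

Put $\psi_x(w)=\E[\psi(Y,W_1,w)\mid X=x]$. Orthogonality to the second kind of score gives $\int f(x)a(x)\int b''(w)\psi_x(w)\,dw\,dx=0$. The inner integral is continuous in $x$, so it vanishes for all $x\in I$ and all $b$. Hence $\psi_x$ is affine almost everywhere, and $F(g(x),x,x')$ is affine in $x'$.

Lemma \ref{l:three}, applied to the constant sequence $F$, now gives $F(g(x),x,x')=0$ identically. Thus $\partial_3F$ vanishes at $(g(x),x,x)$, and so does $\partial_2F$ by symmetry. Differentiating $F(g(x),x,x)=0$ yields $g'(x)\,\partial_\mu F(g(x),x,x)=0$. Since $g$ is not constant, $\partial_\mu F(g(x),x,x)=0$ off the poles of $g$. Therefore
\[
\E[\psi\dot\ell_\Delta]=\E[\Delta(X)\,\partial_\mu F(g(X),X,X)]=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
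Let $J=\lceil5\log n/\log\log n\rceil$. Let $\mathcal P_J$ be the real polynomials of degree at most $J$, with the $L^2(f)$ norm. Let $\mathcal P_J^\circ\subset\mathcal P_J$ be the orthogonal complement of the affine functions, and let $\Pi^\circ$ be the projection onto it.

\emph{Step 1: matching moments.} Let $M$ be a large constant integer. Consider pairs $v=(\rho,R)$ with $\rho\in\mathcal P_{MJ}$ and $R\in\mathcal P_{MJ}\otimes\mathcal P_J^\circ$. Write $Rp(x)=\int R(x,x')p(x')f(x')\,dx'$, so that $R$ annihilates affine functions. Define symmetric bilinear forms on $\mathcal P_J$ by
\[
\Gamma_a(v)(p_1,p_2)=\int f(1+\rho)\,g^a\,(p_1+Rp_1)(p_2+Rp_2),\qquad a=0,1 .
\]
We give such forms the Hilbert--Schmidt norm and identify them with symmetric elements of $\mathcal P_J\otimes\mathcal P_J$.

Let $\dot\Gamma$ be the derivative of $\Gamma=(\Gamma_0,\Gamma_1)$ at zero. For a symmetric pair $(A_0,A_1)$, put $G(x,x')=A_0(x,x')+g(x)A_1(x,x')$. Then
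\[
\langle\dot\Gamma v,(A_0,A_1)\rangle=\int\rho(x)G(x,x)f(x)\,dx+2\iint R(x,x')G(x,x')f(x)f(x')\,dx\,dx' .
\]
So $\dot\Gamma^*(A_0,A_1)$ is obtained by projecting $G(x,x)$ and $2\Pi^\circ_{x'}G$ onto $\mathcal P_{MJ}$ in the variable $x$.

Approximate $g$ by a polynomial of degree $(M-2)J$. By (F1) and (F2), the projection changes the two functions by at most $C\ee^{CJ-c(M-2)J}(\|A_0\|+\|A_1\|)$, with $c$ and $C$ independent of $M$. For large $M$, Lemma \ref{l:apriori} thus shows that $\dot\Gamma^*$ is bounded below by $\ee^{-CJ}$. Hence $\dot\Gamma$ has a right inverse $\dot\Gamma^+$ of norm at most $\ee^{CJ}$.

The remainder $H(v)=\Gamma(v)-\Gamma(0)-\dot\Gamma v$ consists of quadratic and cubic terms. By (F1), on the unit ball,
\[
\|H(v)-H(v')\|\le\ee^{CJ}(\|v\|+\|v'\|)\|v-v'\| .
\]
Let $e$ be the pair of forms $(0,\int f(m-g)p_1p_2)$. Its norm is at most $\sqrt{J+1}\,\sup|m-g|$. Suppose that $\sup|m-g|\le\ee^{-C_*J}$ with $C_*$ large, as the hypothesis of the theorem allows. Then $v\mapsto\dot\Gamma^+(e-H(v))$ is a contraction of the ball of radius $2\|\dot\Gamma^+\|\|e\|$. Its fixed point satisfies $\|v\|\le\ee^{(C-C_*)J}$ and
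\begin{equation}\label{e:match}
\Gamma_a(v)(p_1,p_2)=\int f\,m^ap_1p_2,\qquad a=0,1,\quad p_1,p_2\in\mathcal P_J .
\end{equation}
Taking $a=0$ and $p_1=p_2=1$ shows that $f(1+\rho)$ integrates to one.

\emph{Step 2: the error density.} Let $y_0,\dots,y_J$ be equally spaced from $-1$ to $1$. Their Lagrange polynomials satisfy $|\ell_j(z)|\le\{\ee(1+|z|)\}^J$. Put
\[
c_j(x)=\int R(x,x')\,\ell_j\big((x'-x)/\ii\big)f(x')\,dx',\qquad \nu_x=\delta_x+\sum_jc_j(x)\,\delta_{x+\ii y_j},
\]
where $\delta_z$ is the unit mass at $z$. Lagrange interpolation gives $\int p\,d\nu_x=p(x)+Rp(x)$ for $p\in\mathcal P_J$.

Define $k(w\mid x)=\int\varphi(w-z)\nu_x(dz)$. It integrates to one and has mean $x$. It has the form required in $\mathcal N_r$, with
\[
h(x,v)=\sum_jc_j(x)\exp\{\ii vy_j/\sigma^2+y_j^2/(2\sigma^2)\}.
\]
This function is real for real arguments, because $\overline{c_j(x)}=c_{J-j}(x)$. By (F1), the polynomials $\rho$ and $c_j$ are bounded by $\ee^{(C-C_*)J}$ on $|x|\le r$. So the bounds defining $\mathcal N_r$ hold when $C_*$ is large, and both densities are positive.

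To check injectivity, suppose that $\int k(\cdot\mid x)\nu(dx)=0$. Taking Fourier transforms shows that the complex measure $\int\nu_x\,\nu(dx)$ annihilates every $\ee^{\ii tz}$, and hence every polynomial. It is carried by finitely many disjoint horizontal segments, so it vanishes by (F4). Its restriction to $I$ is $\nu$ times a function without zeros. Thus $\nu=0$, and we have defined a structure $Q\in\mathcal N_r$.

\emph{Step 3: total variation.} For each $y\in\{0,1\}$, the densities of $Q^o$ and $P_m^o$ differ by $\int\varphi(w_1-z_1)\varphi(w_2-z_2)\,\mu_y(dz_1,dz_2)$. Here $\mu_y$ is a complex measure whose support and total variation are bounded uniformly in $n$. By \eqref{e:match}, $\mu_y$ annihilates $z_1^{l_1}z_2^{l_2}$ for $l_1,l_2\le J$. In the Hermite expansion
\[
\varphi(w-z)=\varphi(w)\sum_{l\ge0}\mathrm{He}_l(w/\sigma)(z/\sigma)^l/l!\,,
\]
the $l$th term has $L^1$ norm at most $|z/\sigma|^l/\sqrt{l!}$. Therefore $\|Q^o-P_m^o\|_{TV}\le\ee^{CJ}/\sqrt{J!}=n^{-5/2+o(1)}$.
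\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Apply the map $x\mapsto\theta_1+\theta_2x$ to $X$, $W_1$ and $W_2$, so that $\eta(x)=x$ under $P_0$. The indices constructed below are holomorphic on every fixed strip, so undoing this map changes only constants. Let $f$ be the normal density of $X$. Put
\[
N=\lceil\sqrt{2\log n}\,\rceil,\qquad\varepsilon=\ee^{-N^2}\le n^{-2},\qquad\tau=\ee^{-C_*N},
\]
where $C_*$ is large. The constants $C$ in exponents below do not depend on $C_*$.

\emph{Step 1: the construction.} Let $\Delta$ be a real trigonometric polynomial with $\wid(\Delta)\le1$ and $|\Delta|_1\le2N^2$. Take the operators $U_m$ from Lemma \ref{l:series}, and put $R=\sum_{m=1}^N\tau^mU_m$.

Write $\varphi_w(x)=\varphi(w-x)$. On the real line $|\sT^k\varphi_w|=\ee^{2\pi^2k^2/\sigma^2}\varphi_w$. Since $U_m$ has order at most $2m\le2N$, for large $C_*$ we get
\begin{equation}\label{e:rel}
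\tau^m|U_m\varphi_w(x)|\le\tau^m\ee^{CNm}\varphi_w(x)\le\ee^{-2Nm}\varphi_w(x),\qquad1\le m\le N .
\end{equation}
Let $k_1(v)=1/\{2\cosh(\pi v/2)\}$, the density with characteristic function $1/\cosh t$. Define
\begin{align}
q(w\mid x)&=\varphi_w(x)+R\varphi_w(x)+\varepsilon k_1(w-x),\notag\\
\psi(x)&=\int q(w\mid x)\,dw=1+\varepsilon+R1(x),\label{e:def}\\
\xi(x)&=\frac1{\psi(x)}\int w\,q(w\mid x)\,dw=x+\frac{\sD(R)(x)}{\psi(x)} .\notag
\end{align}
By \eqref{e:rel}, $q>0$.

Let $Z$ have density proportional to $f\psi^2$. Given $Z$, draw $W_1$ and $W_2$ from $q(\cdot\mid Z)/\psi(Z)$, and draw a binary $Y$ with mean $\Lambda(Z)$, all independently. Put $X=\xi(Z)$. By Lemma \ref{l:member}, $\xi$ is invertible, and this is a structure in $\mathcal M(B_0)$ with index $\xi^{-1}$. Lemma \ref{l:series}(ii) gives $\sD(R)=\tau\Delta\,(\psi-\varepsilon-\tau^NU_N1)$. Hence, uniformly on $\R$,
\begin{equation}\label{e:xi}
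\xi(x)=x+\tau\Delta(x)+O(\varepsilon).
\end{equation}

\emph{Step 2: total variation.} The observed density is proportional to
\[
\int f(x)\Lambda(x)^y\{1-\Lambda(x)\}^{1-y}\,q(w_1\mid x)\,q(w_2\mid x)\,dx .
\]
The terms containing $k_1$ have $L^1$ norm $O(\varepsilon)$. Expand the rest in powers of $\tau$. The constant term is the density of $P_0^o$. The terms of degree $1,\dots,N$ vanish, by Lemma \ref{l:series}(i) with $h_j=\varphi_{w_j}$. By \eqref{e:rel}, the terms of higher degree have total $L^1$ norm at most $N^2\ee^{-2N^2}$. The normalizing constant is therefore $1+O(\varepsilon)$, and the observed law is within $O(\varepsilon)$ of $P_0^o$.

\emph{Step 3: the alternative $P_n'$.} Take $\Delta(x)=\sin x$. Since $\eta(X)=Z$,
\[
\delta(P_n')^2=\frac{\operatorname{Var}Z}{\operatorname{Var}X}\,\min_{a,b}\E(X-a-bZ)^2\ge c\tau^2 .
\]
The inequality uses \eqref{e:xi}, the relation $\varepsilon=o(\tau)$, and the uniform convergence $\psi\to1$.

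\emph{Step 4: the null $P_n''$.} Write $\arcsin u=\sum_j\alpha_ju^j$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=\pi/2$. Take
\[
\Delta(x)=N^2\sum_{j\le N^2}\alpha_j\sin^j(x/N^2).
\]
Then $\wid(\Delta)\le1$ and $|\Delta|_1\le2N^2$. For $|x|\le N^2/3$ we have $|\Delta(x)-x|\le2N^23^{-N^2}=O(\varepsilon)$. By \eqref{e:xi}, $X=(1+\tau)Z+O(\varepsilon)$ outside an event of probability $O(\varepsilon)$.

Now replace the response probability $\Lambda(Z)$ by $\Lambda\{X/(1+\tau)\}$. This changes the observed law by $O(\varepsilon)$ and leaves the law of $(X,W_1,W_2)$ unchanged. The resulting structure $P_n''$ is exactly linear logistic, with slope $1/(1+\tau)$. As $\log(1/\tau)=O(\sqrt{\log n})$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Since $\theta$ and $\delta$ are bounded on $\mathcal M(B)$, we may assume that $\varepsilon$ is small. Define $T\ge1$ by $\ee^{2BT^2}=\varepsilon^{-1/4}$. Fix $a\in\R$ and $j\in\{0,1\}$. Put $V=1-Y+\ee^{-a}Y$ and $\pi(x)=\E[V\mid X=x]$. In each structure, $\pi\le\ee^{|a|}$ and
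\[
\pi\,\Lambda(\eta-a)=\ee^{-a}m,\qquad 1/\pi=1+(\ee^a-1)\Lambda(\eta-a).
\]
On $|\operatorname{Im}z|\le1/(2B)$ we have $|\operatorname{Im}\eta|\le1/2$, so $|\Lambda(\eta-a)|\le1$. Lemma \ref{l:approx} therefore gives $u$ and $v$ with
\begin{align*}
\|K_Pu-\Lambda(\eta_P-a)\|_{L^2(P)}&\le C\ee^{-cT},&\|u\|_L&\le C\varepsilon^{-1/4},\\
\|K_Qv-x^j/\pi_Q\|_{L^2(Q)}&\le C\ee^{|a|-cT},&\|v\|_L&\le C\ee^{|a|}\varepsilon^{-1/4}.
\end{align*}
Because the replicates have the same conditional law,
\[
\|K_Qu\|_{L^2(Q)}^2=\E_Q[u(W_1)\overline{u(W_2)}]\le\|K_Pu\|_{L^2(P)}^2+\varepsilon\|u\|_L^2\le C .
\]
In the same way, $\|K_Pv\|_{L^2(P)}\le C\ee^{|a|}$.

Let $\approx$ denote equality up to $C\ee^{2|a|}(\ee^{-cT}+\varepsilon^{1/2})$. We use the Cauchy--Schwarz inequality and the bound $d_2(P,Q)\le\varepsilon$ in alternation:
\begin{align*}
\E_P[X^j\Lambda(\eta_P-a)]&\approx\E_P[u(W_1)W_2^j]\approx\E_Q[u(W_1)W_2^j]\\
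&\approx\E_Q[Vu(W_1)v(W_2)]\approx\E_P[Vu(W_1)v(W_2)]\\
&\approx\E_P[\ee^{-a}Yv(W_2)]\approx\E_Q[\ee^{-a}Yv(W_2)]\approx\E_Q[X^j\Lambda(\eta_Q-a)] .
\end{align*}

For real $\eta$,
\[
\int\{\Lambda(\eta-a)-\Lambda(-a)\}\,da=\eta,\qquad\int a\,\{\Lambda(\eta-a)-\Lambda(-a)\}\,da=\eta^2/2 .
\]
The expression in braces has modulus at most $\min(1,\ee^{|\eta|-|a|})$. Also $|\eta(X)|\le B(1+|X|)$, and $\E\ee^{|X|/B}\le B$ by Jensen's inequality. So the range $|a|>A$ contributes at most $C\ee^{-cA}$ to each of $\E\eta(X)$, $\E[X\eta(X)]$ and $\E\eta(X)^2$. Taking $A$ to be a small multiple of $T$, we find that these three moments differ between $P$ and $Q$ by at most $C\ee^{-cT}$.

The moments $\E X=\E W_1$ and $\E X^2=\E W_1W_2$ differ by at most $\varepsilon$. Since $\operatorname{Var}X\ge1/B$, both $\theta$ and $\delta^2$ are Lipschitz functions of these five moments on $\mathcal M(B)$.
\end{proof}

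\begin{proof}[Proof of Corollary \ref{c:rate}]
We have $d_2(\hat P_2,P)\le2d_2(\mathbb P_n,P)+1/n$. By Lemma \ref{l:emp}, this is at most $n^{-1/4}$ with probability tending to one, uniformly over $\mathcal M(B)$. Let $r_n$ be the bound of Theorem \ref{t:upper} at $\varepsilon=n^{-1/4}$. Use the estimator $\theta(\hat P_2)$, and reject when $\delta(\hat P_2)^2>r_n$. On the event just described, the estimation error is at most $r_n$, the test accepts if $\delta(P)=0$, and it rejects if $\delta(P)^2>2r_n$. This proves (i).

The sample laws in Theorem \ref{t:lower} are within $C/n$ of the sample law under $P_0$. Comparing $P_0$ with $P_n'$ for testing, and with $P_n''$ for estimation, proves (ii) after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
Write $d=d_3(P,Q)$. Let $u_t$ and $v_s$ be the functions in Assumption \ref{a:class}(iii) for $P$ and $Q$, respectively. We may take $u_0=v_0=1$. For $a\in\{0,1\}$, put
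\[
G_P(t,s)=\E_P[Y^au_t(W_1)v_s(W_2)],\qquad H_P(t,s)=\E_P[\ii W_3Y^au_t(W_1)v_s(W_2)],
\]
and define $G_Q$ and $H_Q$ with the same integrands. Conditioning on $X$ gives $\partial_tG_P=H_P$ and $\partial_sG_Q=H_Q$. For $t,s\ge0$, both $|G_P-G_Q|$ and $|H_P-H_Q|$ are at most $dB^2\ee^{B(t+s)^2}$.

Let $\gamma$ be a smooth function with $|\gamma(t)|+|\gamma'(t)|\le C\ee^{-3Bt^2/2}$. Integration by parts over $t,s\ge0$ gives
\begin{align*}
\iint\gamma(t+s)H_P&=-\int_0^\infty\gamma(s)G_P(0,s)\,ds-\iint\gamma'(t+s)G_P,\\
\iint\gamma(t+s)H_Q&=-\int_0^\infty\gamma(t)G_Q(t,0)\,dt-\iint\gamma'(t+s)G_Q .
\end{align*}
So the two single integrals differ by $O(d)$. At a further cost $O(d)$, replace $G_P(0,s)$ by $G_Q(0,s)=\E_Q[Y^a\ee^{\ii sX}]$, and replace $G_Q(t,0)$ by $G_P(t,0)=\E_P[Y^a\ee^{\ii tX}]$. The negative half-line is treated in the same way. Fourier inversion then yields
\begin{equation}\label{e:lip}
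\big|(\E_P-\E_Q)\big[Y^aX^j\ee^{\lambda X-X^2/(8B)}\big]\big|\le Cd
\end{equation}
for $j\in\{0,1\}$, uniformly for $\lambda$ in a bounded set.

Consider the convex function
\[
L_P(\theta)=\E_P\big[\ee^{-X^2/(8B)}\{Y\ee^{-(\theta_1+\theta_2X)/2}+(1-Y)\ee^{(\theta_1+\theta_2X)/2}\}\big].
\]
For $P\in\mathcal M_0(B)$, its gradient vanishes at $\theta(P)$. By Assumption \ref{a:class}(ii), its Hessian is uniformly positive definite for $\theta$ in a bounded set. By \eqref{e:lip}, $|\nabla L_P-\nabla L_Q|\le Cd$ on such a set. Hence $|\theta(P)-\theta(Q)|\le Cd$. The last claim follows by minimizing $d_3(\mathbb P_n,\cdot)$ over $\mathcal M_0(B)$ and applying Lemma \ref{l:emp}.
\end{proof}

\section{Lemmas and proofs}

\begin{lemma}\label{l:three}
Let $g$ be meromorphic and not exceptional, and let $\Omega\supset I$ be the complement of its poles. Let $F_J(\mu,x,x')$ be a tame sequence of entire functions that are symmetric in $(x,x')$. Put $G_J(x,x')=F_J(g(x),x,x')$. Suppose that $G_J(x,x)$ is negligible on $I$ and that $\partial_2^2G_J$ is negligible on $I\times I$. Then $G_J$ is negligible on compact subsets of $\Omega\times\C$.
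\end{lemma}

\begin{proof}
By propagation, the two hypotheses hold on all compact sets. Put $\lambda_J(x)=\partial_2G_J(x,x)$. By Taylor's formula, $G_J(x,x')-\lambda_J(x)(x'-x)$ is negligible on compact sets.

The function $g$ is either rational of degree at least three or transcendental. It therefore takes some finite value at three distinct noncritical points; in the transcendental case this follows from Picard's theorem. So on a small closed disc there are holomorphic maps $z_1(z)=z$, $z_2(z)$ and $z_3(z)$, with disjoint images in $\Omega$, such that $g(z_i(z))=g(z)$.

Symmetry gives $G_J(z_i,z_j)=G_J(z_j,z_i)$. Hence $\lambda_J(z_i)+\lambda_J(z_j)$ is negligible on the disc for $i\ne j$. Add the relations for $(1,2)$ and $(1,3)$, and subtract the one for $(2,3)$. This shows that $\lambda_J$ is negligible on the disc. By propagation it is negligible on all compact subsets of $\Omega$, and the claim follows.
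\end{proof}

\begin{lemma}\label{l:apriori}
In the notation of the proof of Theorem \ref{t:general}, there is a constant $C$ such that, for all large $J$ and all symmetric $A_0,A_1\in\mathcal P_J\otimes\mathcal P_J$,
\[
\|G(x,x)\|+\|\Pi^\circ_{x'}G\|\ge\ee^{-CJ}(\|A_0\|+\|A_1\|).
\]
\end{lemma}

\begin{proof}
Suppose not. Then along a subsequence there are pairs with $\|A_0\|+\|A_1\|=1$ for which the $J$th root of the left side tends to zero. By (F1), $F_J=A_0+\mu A_1$ is tame. Also $\partial_2^2G=\partial_2^2\Pi^\circ_{x'}G$, whose norm is at most $\ee^{CJ}\|\Pi^\circ_{x'}G\|$. So Lemma \ref{l:three} applies, and $G$ is negligible.

It follows that $G(x,x')-G(x',x)=\{g(x)-g(x')\}A_1(x,x')$ is negligible. Thus $A_1$ is negligible on a small rectangle on which $g(x)\ne g(x')$, and by propagation on $I\times I$. Then so is $A_0=G-gA_1$. This contradicts the normalization.
\end{proof}

\begin{lemma}\label{l:skew}
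Let $f$ be a normal density. There is a constant $C_0$ such that, for every real trigonometric polynomial $\gamma$, some real skew difference operator $S[\gamma]$ of order at most two satisfies
\[
\sD(S[\gamma])=\gamma,\qquad\wid(S[\gamma])\le\wid(\gamma)+C_0,\qquad|S[\gamma]|_1\le C_0\ee^{4\pi\wid(\gamma)}|\gamma|_1 .
\]
\end{lemma}

\begin{proof}
Let $\chi(x)=1+\ii(a_1\sin x+a_2\sin2x)$, so that $\chi(-\ii y)=1+a_1\sinh y+a_2\sinh2y$. Since $\cosh\pi\neq\cosh3\pi$, we can choose real $a_1,a_2$ such that $\chi$ vanishes at $-\pi\ii$ and $-3\pi\ii$. For $k,l\in\{0,1,2\}$, put
\[
c_k=f^{-1}\,\sT^{-k}(f\chi\gamma),\qquad E_{kl}=c_k\sT^{l-k}.
\]
Because $f$ is normal, $\sT^{-k}f/f$ is a constant multiple of $\ee^{\ii\zeta x}$ for a real $\zeta$. So $c_k$ is a trigonometric polynomial.

The function $\Lambda$ has period $2\pi\ii$. Its only poles in $-4\pi\le\operatorname{Im}z\le0$ are simple poles at $-\pi\ii$ and $-3\pi\ii$, and $\chi$ cancels them. The Gaussian decay of $f$ allows us to move the contour from $\R$ to $\R-2\pi\ii k$ or to $\R-2\pi\ii l$. For $a=0,1$ this gives
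\[
\langle h_1,E_{kl}h_2\rangle_a=\int_\R f\chi\gamma\,\Lambda^a\,(\sT^kh_1)(\sT^lh_2)=\langle E_{lk}h_1,h_2\rangle_a .
\]
For $k\neq l$, the operator $A_{kl}=(E_{kl}-E_{lk})/\{2\pi\ii(l-k)\}$ is therefore skew, and $\sD(A_{kl})=c_k+c_l$.

Put $A=A_{01}+A_{02}-A_{12}$. Then $\sD(A)=2c_0=2\chi\gamma$. The operator $\bar A$ is also skew, and $\sD(\bar A)=2\bar\chi\gamma$. Since $\chi+\bar\chi=2$, we may take $S[\gamma]=(A+\bar A)/4$. The bounds follow from \eqref{e:shift}.
\end{proof}

\begin{lemma}\label{l:series}
Let $\Delta$ be a real trigonometric polynomial with $\wid(\Delta)\le1$ and $|\Delta|_1\le2N^2$. There are real difference operators $U_0=\mathrm{Id},U_1,U_2,\dots$ such that, for $m\ge1$:
\begin{enumerate}
\item $\sum_{j=0}^m\langle U_jh_1,U_{m-j}h_2\rangle_a=0$ for $a=0,1$ and $h_1,h_2\in\mathcal E$;
\item $\sD(U_m)=\Delta\cdot U_{m-1}1$;
\item $U_m$ has order at most $2m$ and $\wid(U_m)\le Cm$, and $|U_m|_1\le\ee^{CNm}$ if $m\le N$.
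\end{enumerate}
The constant $C$ depends only on $f$.
\end{lemma}

\begin{proof}
Define recursively
\[
V_m=\tfrac12\sum_{j=1}^{m-1}S_jU_{m-j},\qquad S_m=S\big[\Delta\cdot U_{m-1}1-\sD(V_m)\big],\qquad U_m=S_m+V_m .
\]
Part (ii) is immediate.

For (i), form the formal power series $U=\sum_m\tau^mU_m$ and $S=\sum_m\tau^mS_m$. The recursion says that $U-\mathrm{Id}=\frac12S(U+\mathrm{Id})$, so $U$ is the Cayley transform of a skew series. With $\tilde h_j=(U+\mathrm{Id})h_j$,
\[
\langle Uh_1,Uh_2\rangle_a-\langle h_1,h_2\rangle_a=\tfrac14\big\{\langle S\tilde h_1,\tilde h_2\rangle_a+\langle\tilde h_1,S\tilde h_2\rangle_a\big\}=0 .
\]
Comparing coefficients gives (i). No convergence is needed.

For (iii), the bound on the order is clear. We claim that $S_m$ and $U_m$ have width at most $(2m-1)(C_0+1)$. If this holds below $m$, then $V_m$ and the argument of $S[\cdot]$ have width at most $1+(2m-2)(C_0+1)$. Applying $S[\cdot]$ adds at most $C_0$, which proves the claim.

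For $m\le N$, all widths are therefore $O(N)$. Since $S_j$ has order at most two, \eqref{e:shift} gives $|S_jU_{m-j}|_1\le\ee^{CN}|S_j|_1|U_{m-j}|_1$. Put $b_0=1$ and $b_m=\max(|S_m|_1,|U_m|_1)$. By Lemma \ref{l:skew},
\[
b_m\le\beta\Big(b_{m-1}+\sum_{j=1}^{m-1}b_jb_{m-j}\Big),\qquad\beta=\ee^{CN},\quad 1\le m\le N .
\]
As $\sum_{j=1}^{m-1}j^{-2}(m-j)^{-2}\le14m^{-2}$, induction gives $b_m\le(20\beta)^{2m-1}m^{-2}$.
\end{proof}

\begin{lemma}\label{l:member}
If $C_*$ and $n$ are large, the function $\xi$ in \eqref{e:def} is an increasing bijection of $\R$. On any fixed strip, its inverse is holomorphic and converges to the identity uniformly. The structure in Step 1 of the proof of Theorem \ref{t:lower} belongs to $\mathcal M(B_0)$, with $B_0$ independent of $n$.
\end{lemma}

\begin{proof}
Put
\[
\phi(t)=\ee^{-\sigma^2t^2/2},\qquad\phi_\varepsilon(t)=\phi(t)+\frac{\varepsilon}{\cosh t},\qquad\omega(t)=\frac{1+|t|}{\phi_\varepsilon(t)} .
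\]
The function $\log\phi_\varepsilon$ is within an absolute constant of $\max(-\sigma^2t^2/2,\,-N^2-|t|)$, which has Lipschitz constant $O(N)$. So for a fixed multiple $L$ of $N$,
\[
\omega(t+\zeta)\le C\omega(t)\ee^{L|\zeta|}.
\]
Let $\mathbb A$ and $\mathbb B$ be the Banach spaces of series $\sum_jc_j\ee^{\ii t_jx}$ with norms $\sum_j|c_j|\ee^{L|t_j|}$ and $\sum_j|c_j|\omega(t_j)$, respectively. Then $\mathbb A$ is a Banach algebra, and $\|ah\|_{\mathbb B}\le C\|a\|_{\mathbb A}\|h\|_{\mathbb B}$.

By Lemma \ref{l:series}(iii), the coefficients of $U_m$ have total $\mathbb A$-norm at most $\ee^{CNm}$. For large $C_*$, both $\psi-1$ and $\xi-x$ therefore tend to zero in $\mathbb A$, and hence uniformly on $|\operatorname{Im}z|<L$. The claims about $\xi$ follow from Cauchy's estimate and the contraction principle. They imply Assumption \ref{a:class}(i). Assumption \ref{a:class}(ii) follows from these uniform limits and the bound $q(w\mid x)\le2\varphi(w-x)+k_1(w-x)$.

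It remains to verify Assumption \ref{a:class}(iii). For $h=\sum_jc_j\ee^{\ii t_jx}\in\mathbb B$, put $u^h(w)=\sum_jc_j\ee^{\ii t_jw}/\phi_\varepsilon(t_j)$. Then $\|u^h\|_L\le\|h\|_{\mathbb B}$, and
\[
\int u^h(w)q(w\mid x)\,dw=h(x)+\mathsf Mh(x),\qquad\text{where}\quad\mathsf M\ee^{\ii tx}=\frac{\phi(t)}{\phi_\varepsilon(t)}\,R\,\ee^{\ii tx}.
\]
Since $\sT^k\ee^{\ii tx}=\ee^{-2\pi kt}\ee^{\ii tx}$, the norm of $\mathsf M$ on $\mathbb B$ is at most
\[
C\sup_t\sum_{m=1}^N\tau^m\ee^{CNm}\,\frac{\phi(t)}{\phi_\varepsilon(t)}\,\ee^{4\pi m|t|}.
\]
Choose $C_1$ so large that $\phi/\phi_\varepsilon\le\exp(N^2+|t|-\sigma^2t^2/2)\le\ee^{-4\pi N|t|}$ for $|t|\ge C_1N$. For smaller $|t|$, use $\phi/\phi_\varepsilon\le1$. In both cases $(\phi/\phi_\varepsilon)\ee^{4\pi m|t|}\le\ee^{4\pi C_1Nm}$. Hence $\|\mathsf M\|\le1/2$ for large $C_*$.

Now take $h=(\mathrm{Id}+\mathsf M)^{-1}(\psi\,\ee^{\ii t\xi})$ and $u_t=u^h$. Then $\E[u_t(W_1)\mid Z]=\ee^{\ii t\xi(Z)}=\ee^{\ii tX}$, and
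\[
\|u_t\|_L\le C\|\psi\,\ee^{\ii t(\xi-x)}\|_{\mathbb A}\,\omega(t)\le C(1+|t|)\,\ee^{|t|+\sigma^2t^2/2}.
\]
Expanding the Neumann series writes $u_t(w)$ as an absolutely convergent sum of continuous functions of $(t,w)$. So it is measurable.
\end{proof}

\begin{lemma}\label{l:approx}
Let $P\in\mathcal M(B)$ and $b=1/(2B)$. Let $h$ be holomorphic near the strip $|\operatorname{Im}z|\le b$, with $|h(z)|\le1+|z|$ on it. For each $T\ge1$ there is $u$ such that
\[
\|u\|_L\le C\ee^{2BT^2},\qquad\|K_Pu-h\|_{L^2(P)}\le C\ee^{-bT/2},
\]
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
Put $r=\ee^{bT/2}$ and $h_r(z)=h(z)\ee^{-z^2/r}$. The moment bound on $X$ gives $\|h_r-h\|_{L^2(P)}\le C/r$. Shifting the contour gives $h_r(x)=\int\gamma(t)\ee^{\ii tx}dt$ with $|\gamma(t)|\le Cr\ee^{-b|t|}$. Take $u=\int_{-T}^T\gamma(t)u_t\,dt$. Then $\|u\|_L\le Cr\ee^{BT^2}$, and $|K_Pu-h_r|\le Cr\ee^{-bT}$ almost surely.
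\end{proof}

\begin{lemma}\label{l:emp}
For $k=2,3$, $\sup_{P\in\mathcal M(B)}\E_P\,d_k(\mathbb P_n,P)\le Cn^{-1/2}$. The approximate minimizers of $d_k(\mathbb P_n,\cdot)$ can be chosen measurably.
\end{lemma}

\begin{proof}
For $s\in\R$, put $\iota_s(w)=1\{0<s<w\}-1\{w<s<0\}$. Adjoin to Lebesgue measure an extra point $*$ of mass one, with $\iota_*=1$. If $\|v\|_L\le1$, then $v(w)=v(0)+\int_\R v'(s)\iota_s(w)\,ds$ is an integral of the $\iota_s(w)$ with weights of modulus at most one. Hence
\[
d_k(P,Q)\le\sum_{a=0}^1\int\Big|(\E_P-\E_Q)\Big[Y^a\prod_{j=1}^k\iota_{s_j}(W_j)\Big]\Big|\,ds_1\cdots ds_k .
\]
Take $Q=\mathbb P_n$. By H\"older's inequality, the integrand has mean at most $n^{-1/2}\prod_j\{\E|\iota_{s_j}(W_1)|\}^{1/(2k)}$. This is integrable, uniformly over $\mathcal M(B)$, by Assumption \ref{a:class}(ii).

The display also bounds $d_k$ by the distance in a separable $L^1$ space. The minimization can therefore be carried out over a countable dense subset of the class, which gives measurability.
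\end{proof}

\end{document}
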